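# CURVE ALIGNMENT BY RANDOM MOMENTS

Claude

*Autonomous unpublished manuscript*

Most registration methods warp a curve toward a target. The moments method of James (2007) suggests that a curve could instead be placed on a common time scale by examining that curve alone. We determine how much this costs in the worst case. Misalignment is measured by the total variation of the difference between two curves, and the benchmark is the best warp for that particular pair. Consider curves with at most $k$ monotone stretches, almost everywhere nonzero slope and total variation at most one. We construct a random feature function, drawn once and shared by all curves, such that equating moments aligns each pair, in expectation, to within a factor $\exp\{C\sqrt{\log k\log\log k}\}=k^{o(1)}$ of the benchmark, plus $1/(64k)$. At this tolerance every nonrandom method loses a factor of order $k$. A recent lower bound for embeddings of edit distance implies that our factor is optimal, up to the value of $C$, among all methods whose guarantee does not depend on the number of curves, including those that use a target. For Hölder curves of known smoothness greater than one and a common shape, observed at $n$ points with Gaussian noise, the method attains the minimax synchronization rate up to a factor $n^{o(1)}$. The construction also gives target-free nonrigid alignment of pixel images, with a subpolynomial loss in expected TV-$L^1$ energy.

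**1. Introduction.** Functional observations usually differ in timing as well as in shape, and the timing differences must be removed before the curves can be compared point by point. For two curves this is an optimization over warping functions. For a collection of curves there is a further difficulty. Each curve receives only one warp, and that warp has to serve in its comparison with every other curve.

Landmark registration [Kneip and Gasser (1992)] resolves this by matching marker events, which must be present in every curve. Continuous monotone registration [Ramsay and Li (1998)] and Fisher–Rao registration [Srivastava et al. (2011)] warp each curve toward a target, which must resemble all of them. James (2007) proposed attaching to each curve a density on the time axis, its "feature function," and warping until the moments of these densities agree. He combined this with shrinkage toward a common shape, but the moment equations themselves need neither markers nor a target. The area-under-the-curve method of Liu and Müller (2004) and the local variation method of Chakraborty and Panaretos (2021) are of the same type. So are the canonical parameterizations of Morse (1936) and Hoehn, Oversteegen and Tymchatyn (2013).

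How well can such a method work when the curves differ in shape? The usual feature functions accumulate their errors. One extra oscillation early in a curve changes all the later quantiles of its feature function, and can put every later peak out of step. Anchoring on the highest peak does not help, because a small perturbation can change which peak is highest.

The purpose of this paper is to show that a *random* feature function removes nearly all of this loss. For curves with $k$ monotone stretches, and with misalignment measured in total variation, the factor lost against the best pairwise warps falls from order $k$ to $k^{o(1)}$, apart from a small additive term. The guarantee holds in expectation for each pair, however many curves there are and whether or not they share a shape. In the worst case over large samples, no use of targets or of joint optimization does essentially better. We also obtain nearly minimax rates for noisy curves and an extension to multidimensional data, which James raised in his discussion.

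The closest earlier results concern strings. Ostrovsky and Rabani (2007) embedded edit distance in $\ell_1$ with a distortion of the same form as our factor. We borrow their idea of recursing on sets of shifted substrings. Their embedding represents a string by counts of hashed substrings, so it estimates distances but does not supply a warp. The random walk of Chakraborty, Goldenberg and Koucký (2016) does stretch each string separately, but its guarantee is quadratic in the edit distance. The sketches of Koucký and Saks (2024) yield an alignment after two sketches are decoded together, rather than a common time scale. Our construction also uses consistent sampling [Broder (1997), Kleinberg and Tardos (2002), Charikar (2002) and Li and Anantharam (2019)], heavy-tailed weights that replace a sum by a maximum [Andoni, Krauthgamer and Onak (2011)] and sliding windows [Andoni and Onak (2012)].

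Section 2 extends the moment equations to nonlinear warps. Section 3 states the main theorem and the lower bounds. Section 4 gives the construction and its behavior under noise, Section 5 treats images and Section 6 discusses limitations. The proofs are in the Appendix.

**2. Moments under nonlinear warping.** A *curve* is an absolutely continuous function $g:[0,1]\to\mathbb R^p$. It is *regular* if $g'\ne0$ almost everywhere. A *warping function* is an increasing bijection $W$ of $[0,1]$ such that $W$ and $W^{-1}$ are absolutely continuous.

A feature function assigns to a regular curve $g$ a probability density $I_g$ on $[0,1]$, and the moments of $g$ are those of $I_g$. We require that $I_g>0$ almost everywhere and that, for every warping function $W$,

$$I_{g\circ W}(t)=I_g(W(t))\,W'(t)\quad\text{a.e.}\tag{1}$$

This is the nonlinear analog of the condition in Theorem 1 of James (2007). It holds, for example, when $I_g\propto|g'|$.

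Write $g=Z\circ W$ and ask that all the moments of the amplitude function $Z$ equal those of the uniform distribution. Moments determine a distribution on $[0,1]$, so this says that $I_Z=1$. By (1) the unique solution is

$$W_g(t)=\int_0^t I_g(s)\,ds,\qquad Z_g=g\circ W_g^{-1}.\tag{2}$$

In particular $Z_{g\circ W}=Z_g$, so curves that differ only in timing are synchronized exactly. Any other positive reference density would change all the $Z_g$ by one common warp.

A *random* feature function depends in addition on a seed. The seed is drawn independently of the curves, and the same seed is used for all of them.

**3. The synchronization problem.** Let $|\cdot|$ be the Euclidean norm and define

$$\|g\|=\int_0^1|g'(t)|\,dt,\qquad \operatorname{dist}(f,g)=\inf_W\|f-g\circ W\|.$$

The quantity $\|f-g\|$ ignores vertical shifts and is unchanged by a common warp. It also controls the uniform distance, since $\sup|f-g|\le|f(0)-g(0)|+\|f-g\|$. However the curves are warped, $\|Z_f-Z_g\|\ge\operatorname{dist}(f,g)$. We seek an inequality in the other direction.

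Let $T_g(s)$ be the unit tangent of a regular curve $g$ at arc length $s$, with $T_g=0$ outside $[0,\|g\|]$. The detail in $g$ below resolution $1/m$ is measured by

$$\omega_m(g)=\sup_{|z|\le1/m}\int_{\mathbb R}|T_g(s+z)-T_g(s)|\,ds.$$

Throughout, for $x\ge3$,

$$D(x)=\exp\{C\sqrt{\log x\,\log\log x}\}.$$

The constant $C$ may increase from one occurrence to the next. Unless stated otherwise it depends only on $p$ and on the dimension $d$ introduced in Section 4.

THEOREM 1. *For each integer $m\ge3$ there is a random feature function, defined on the regular curves with $\|g\|\le1$ and satisfying (1) for every seed, such that any two of these curves satisfy*

$$E\|Z_f-Z_g\|\le D(m)\{\operatorname{dist}(f,g)+\omega_m(f)+\omega_m(g)+1/m\}.$$

Let $\mathcal C_k$ consist of the regular curves with $\|g\|\le1$ whose unit tangent is constant on each of at most $k$ consecutive stretches. For $p=1$ this means that $g$ has at most $k$ monotone stretches. No condition is placed on their heights, their durations or the speed at which they are traversed.

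COROLLARY 1. *For $k\ge1$ and $0<\epsilon\le1/3$ there is a random feature function satisfying (1) such that, for all $f,g\in\mathcal C_k$,*

$$E\|Z_f-Z_g\|\le D(k/\epsilon)\operatorname{dist}(f,g)+\epsilon.$$

The next result applies to every registration method. The warps may depend on the whole sample and need not come from a feature function.

THEOREM 2. *Let $p=1$ and let $k$ be sufficiently large. For a finite set $\mathcal G\subset\mathcal C_k$, consider jointly distributed warping functions $W_g$, $g\in\mathcal G$, such that the curves $Z_g=g\circ W_g^{-1}$ satisfy*

$$E\|Z_f-Z_g\|\le D\operatorname{dist}(f,g)+\frac1{64k}\qquad\text{for all }f,g\in\mathcal G.\tag{3}$$

(a) *There is a set $\mathcal G$ of at most $4k$ curves for which nonrandom warps require $D\ge k/100$.*

(b) *There is a set $\mathcal G$ for which arbitrary random warps require $D\ge\exp\{c\sqrt{\log k\log\log k}\}$, where $c>0$ is an absolute constant.*

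Part (b) is a reduction to a theorem from the preprints OpenAI (2026a, 2026b), which we state in Section A.4. With the earlier theorem of Krauthgamer and Rabani (2009) in its place, the reduction gives $D\ge c\log k$. Nothing else in this paper depends on either result.

Corollary 1 with $\epsilon=1/(64k)$ matches (b) up to the constant in the exponent. Part (a) shows that randomization is essential, and that no single seed can be good for all pairs simultaneously.

**4. Curve alignment.** We first align arrays of vectors. We allow any dimension $d$, with $d=1$ for curves and $d\ge2$ for images.

4.1. *A randomized alignment approach.* Let $\Omega=\{0,\dots,m-1\}^d$ with $m\ge3$. An *array* is a map $x$ from $\mathbb Z^d$ to the unit ball of $\mathbb R^p$ that vanishes outside $\Omega$. For a finitely supported displacement $u:\mathbb Z^d\to\mathbb Z^d$, put

$$\mathrm{TV}(u)=\sum_s\sum_e|u(s+e)-u(s)|_1,\qquad \mathcal E(x,y;u)=\sum_s|x(s)-y(s+u(s))|+\mathrm{TV}(u),$$

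where $e$ runs over the $d$ coordinate vectors. Let $\mathcal E(x,y)=\inf_u\mathcal E(x,y;u)$.

The plan is to cover a window by a grid of smaller windows, to let the data choose the offset of the grid, and to repeat inside each smaller window. Put $B=2^{\lceil\sqrt{\log m\log\log m}\rceil}$ and $\ell_i=B^i$, and let $h$ be the least integer with $\ell_h\ge2m$. Define

$$A_i=\{0,\dots,\ell_i-1\}^d,\qquad J=\{0,\dots,2B-1\}^d,\qquad M=|J|^h.$$

*Layouts.* A layout of level $0$ is a vector in the unit ball. A layout of level $i\ge1$ is a list $P=(a;(P_j)_{j\in J})$ consisting of an offset $a\in A_i$ and layouts $P_j$ of level $i-1$. It is therefore a tree whose leaves are indexed by $J^i$. We call these indices *slots*.

A layout determines maps $V_P:J^i\to\mathbb Z^d$ and $\pi_P:A_i\to J^i$. At level $0$ they pair the only slot with the point $0$. At level $i$,

$$\begin{aligned}V_P(j,\alpha)&=-a+\ell_{i-1}j+V_{P_j}(\alpha),\\ \pi_P(s)&=(j,\pi_{P_j}(s')),\quad\text{where }s+a=\ell_{i-1}j+s',\ s'\in A_{i-1}.\end{aligned}\tag{4}$$

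By induction $V_P(\pi_P(s))=s$. When $d=1$, $\pi_P$ is strictly increasing for the lexicographic order on slots.

*Random distances.* Let $\delta\le K$ be powers of two, possibly with negative exponents, and let $\xi$ be uniform on $[0,K)^q$. The *dyadic distance* between $z,z'\in[0,K]^q$ is zero if $z+\xi$ and $z'+\xi$ lie in the same half-open dyadic cube of side $\delta$. Otherwise it is the side of the smallest dyadic cube containing both.

Let $\tau_0$ be the dyadic distance on the unit ball, translated into $[0,2]^p$, with $K=2$ and $\delta=1/M$. Let $\rho_i$ be the dyadic distance on $A_i$ with $K=\ell_i$ and $\delta=1$. Draw weights $w_{ij}\in\{1,2,4,\dots,|J|\}$ such that $\Pr(w_{ij}\ge r)=1/r$ for each $r$ in this set. All shifts and weights are independent. Let $\Gamma$ be the least power of two satisfying

$$h(h+4)M(7\ell_h)^{2d}e^{-(\Gamma-1)/2}\le1.\tag{5}$$

Since $M\le\ell_h^{2d}$ and $\ell_h\le2mB$, we have $\Gamma=O(\log m)$. For layouts of level $i$ define

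$$\tau_i(P,P')=\max\Big\{\ell_i^{d-1}\rho_i(a,a'),\ \Gamma\max_{j\in J}w_{ij}\tau_{i-1}(P_j,P'_j)\Big\}.\tag{6}$$

Each $\tau_i$ satisfies the ultrametric inequality $\tau_i(P,P'')\le\max\{\tau_i(P,P'),\tau_i(P',P'')\}$, and its nonzero values are powers of two. For each power of two $r$, its closed balls of radius $r$ form a finite partition of the layouts, and these partitions are nested. A ball specifies a dyadic cube for the shifted offset and a *pattern*, which is a list of balls for the $P_j$.

*Clocks.* Draw an independent standard exponential variable for every combination of a level, a radius, a pattern and one of the $2^d$ corners that a dyadic cube can occupy in its parent. The *clock* of a ball is the variable for its combination. Thus clocks at different radii are independent, and so are the clocks of the balls of radius $r$ inside any one ball of radius $2r$.

The algorithm assigns a layout $P_i(x,t)$ to each window $t+A_i$, as follows.

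1. Set $P_0(x,t)=x(t)$.
2. For $i=1,\dots,h$, form the candidates
$$C_i(x,t,a)=\big(a;\ (P_{i-1}(x,t-a+\ell_{i-1}j))_{j\in J}\big),\qquad a\in A_i.$$
Start in a ball that contains all layouts. Repeatedly halve the radius, moving to the sub-ball that minimizes its clock divided by the number of candidates it contains, with ties broken in a fixed order. Let $P_i(x,t)$ be the candidate that finally remains.
3. Let $t_*$ be uniform on $\{-\ell_h/2+1,\dots,0\}^d$, so that $\Omega\subset t_*+A_h$. With $P=P_h(x,t_*)$, set $\pi_x(s)=\pi_P(s-t_*)$ for $s\in\Omega$, and set $V_x=t_*+V_P$.

The seed consists of the shifts, the weights, the clocks and $t_*$. The synchronized array $\tilde x$ has the value $x(s)$ in slot $\pi_x(s)$ and is zero in all other slots. For $d=1$ it is the original sequence with gaps inserted.

THEOREM 3. *Any two arrays satisfy*

$$E\sum_{\alpha\in J^h}|\tilde x(\alpha)-\tilde y(\alpha)|\le D(m)\{\mathcal E(x,y)+1\}.$$

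*For $d=1$, $\pi_x$ can be computed in at most $mD(m)$ arithmetic operations and lookups in a shared random table.*

To see why errors do not accumulate, note that moving a window by one step changes the contents of only a fraction $1/\ell_i$ of its candidates. The others keep their contents and have their offset changed by one. A shift is therefore cheap at every level, and its cost is not multiplied by the number of subwindows.

4.2. *The feature function.* Take $d=1$ and number the slots $0,\dots,M-1$ in order. For a regular curve with $\|g\|\le1$ define the array

$$x(j)=m\int_{j/m}^{(j+1)/m}T_g(s)\,ds.\tag{7}$$

Put $\eta=1/(2m)$. For each $j\ge0$ with $(j+1)/m\le\|g\|$, call $[(j+\eta)/m,(j+1-\eta)/m]$ a *core*. Let $H_g$ map this core linearly and increasingly onto $[(\pi_x(j)+\eta)/M,(\pi_x(j)+1-\eta)/M]$. Set $H_g(0)=0$ and $H_g(\|g\|)=1$, and interpolate linearly on the remaining intervals. Then $H_g$ is strictly increasing. Our feature function is

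$$I_g(t)=H_g'(s_g(t))\,|g'(t)|,\qquad s_g(t)=\int_0^t|g'|.\tag{8}$$

It is the slope-based feature function of James, reweighted by a random step function. Since $T_{g\circ W}=T_g$ and $s_{g\circ W}=s_g\circ W$, it satisfies (1).

4.3. *Asymptotic theory.* Let $p=1$ and suppose that we observe

$$Y_{ij}=f_i(j/n)+\varepsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,n,$$

with independent normal errors of mean zero and variance $\sigma^2>0$. Fix known values $\beta>1$ and $L>0$, and put $l=\lceil\beta\rceil-1$. Let $\mathcal H$ be the set of functions whose derivatives of orders $0,\dots,l$ are bounded by $L$ and whose $l$th derivative is Hölder of order $\beta-l$ with constant $L$. These functions need not be regular or have finitely many peaks.

Put $r_n=n^{-(\beta-1)/(2\beta+1)}$. Besides total variation we consider the squared Fisher–Rao distance

$$R(f,g)=\int_0^1\Big(\operatorname{sgn}(f')\sqrt{|f'|}-\operatorname{sgn}(g')\sqrt{|g'|}\Big)^2dt.$$

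It is unchanged by a common warp, and a pointwise comparison gives $R(f,g)\le2\|f-g\|$.

THEOREM 4. *Let $n\ge3$ and $N\ge2$, and let the constants depend on $\beta$, $L$ and $\sigma$ only.*

(a) *There are estimators $\hat W_i$, each computed from the seed and the $i$th curve's data alone, such that for all $f_1,\dots,f_N\in\mathcal H$ and all $i,i'$,*

$$E\|f_i\circ\hat W_i^{-1}-f_{i'}\circ\hat W_{i'}^{-1}\|\le D(n)\{\operatorname{dist}(f_i,f_{i'})+r_n\}.$$

(b) *For any estimators $\hat W_1,\hat W_2$ based on all the data, there are $f_1,\dots,f_N\in\mathcal H$, all warped versions of one curve, such that*

$$E\,R(f_1\circ\hat W_1^{-1},f_2\circ\hat W_2^{-1})\ge c\,r_n.$$

For curves of a common shape, random moments are therefore minimax up to a factor $n^{o(1)}$ under both losses. The proof of (b) applies even when the true target is supplied to the estimator.

**5. An application to images.** For $d\ge2$, $\mathcal E(x,y;u)$ is a discrete version of the TV-$L^1$ criterion for nonrigid registration and optical flow [Zach, Pock and Bischof (2007)], with unit penalty weight. It is ordinarily minimized afresh for each pair of images. The algorithm of Section 4.1 processes each image once. Two images are then put in correspondence by matching the pixels that occupy the same slot:

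$$u_{xy}(s)=V_y(\pi_x(s))-s\quad(s\in\Omega),\qquad u_{xy}(s)=0\quad(s\notin\Omega).$$

THEOREM 5. *For every fixed $d\ge1$, any two arrays satisfy*

$$E\,\mathcal E(x,y;u_{xy})\le D(m)\{\mathcal E(x,y)+1\}.$$

The bound controls the roughness of the deformation as well as the mismatch in intensity, although neither image was examined when the other was processed.

**6. Discussion.** With a shared random feature function, equating moments comes within a subpolynomial factor of optimal pairwise registration. A new curve can be added without refitting the others, and samples held at different sites can be synchronized by sharing only the seed.

The results have several limitations. They are asymptotic, and with our constants the bounds are not informative at typical resolutions. The warps are far from smooth, and the common time scale has no physical interpretation. The image deformations are piecewise translations rather than homeomorphisms, and we prove a nearly linear running time only for $d=1$. The optimality in Theorem 2(b) concerns guarantees that are uniform in the sample size. For a fixed sample of $N$ curves, composing pairwise warps along a random tree [Fakcharoenphol, Rao and Talwar (2004)] gives an expected factor $O(\log N)$, at the price of processing the curves jointly.

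Two questions remain. One is whether the additive term in Corollary 1 can be removed while keeping a factor $k^{o(1)}$. The other is whether simpler random feature functions attain much smaller factors on the curves met in practice.

## APPENDIX

**A.1. Three lemmas.**

LEMMA A.1. *The dyadic distance $\rho$ satisfies $\rho\le2K$, $|z-z'|_\infty\le\rho(z,z')+\delta$ and*

$$E\rho(z,z')\le2\log_2(2K/\delta)\,|z-z'|_1.$$

*For integer vectors and $\delta=1$, it satisfies $|z-z'|_\infty\le\rho(z,z')$.*

PROOF. Only the expectation needs comment. If $\rho=2r$, then $r\in\{\delta,2\delta,\dots,K\}$ and the grid of side $r$ separates the shifted points. This has probability at most $|z-z'|_1/r$. Sum over $r$. □

LEMMA A.2. *The weights satisfy $Ew_{ij}=1+\frac12\log_2|J|$. For fixed numbers $b_j\ge0$,*

$$\Pr\Big(\Gamma\max_jw_{ij}b_j<\sum_jb_j\Big)\le e^{-(\Gamma-1)/2}.$$

PROOF. The mean follows by summing tail probabilities. Put $z=\sum_jb_j/\Gamma$. The event is impossible unless every $b_j<z$. The terms with $b_j<z/|J|$ sum to at most $z$, so the others sum to at least $(\Gamma-1)z$. Each of the others has $\Pr(w_{ij}b_j\ge z)\ge b_j/(2z)$. Independence gives the bound. □

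LEMMA A.3. *Fix $\tau=\tau_i$. Let $(C_a)_{a\in A}$ and $(C'_a)_{a\in A}$ be two fixed families of candidates, indexed in any way by the same finite set. Let $P$ and $P'$ be selected from them as in step 2, using the same clocks. Then*

$$E\tau(P,P')\le\frac4{|A|}\sum_{a\in A}\tau(C_a,C'_a).$$

PROOF. Let $\mu(b)$ and $\mu'(b)$ be the fractions of the two families that lie in a ball $b$. At each step a sub-ball is chosen with probability proportional to its number of candidates. Hence the first selection visits $b$ with probability $\mu(b)$.

Suppose that both selections have reached a ball $b$ of radius $2r$. This event is independent of the clocks at radius $r$. Let $c$ run over the sub-balls of $b$, and put $Q=\sum_c\max\{\mu(c),\mu'(c)\}\ge\mu(b)$. Both selections move to $c$ if its clock divided by $\min\{\mu(c),\mu'(c)\}$ is less than the clock of every other sub-ball $c'$ divided by $\max\{\mu(c'),\mu'(c')\}$. This has probability at least $\min\{\mu(c),\mu'(c)\}/Q$. They therefore separate with conditional probability at most $\sum_c|\mu(c)-\mu'(c)|/\mu(b)$.

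Both selections reach $b$ with probability at most $\mu(b)$. Summing over $b$ gives

$$\Pr\{\tau(P,P')=2r\}\le\sum_{c\text{ of radius }r}|\mu(c)-\mu'(c)|\le\frac2{|A|}\,\#\{a:\tau(C_a,C'_a)\ge2r\}.$$

Multiply by $2r$ and sum over $r$. The powers of two not exceeding $\tau(C_a,C'_a)$ sum to at most $2\tau(C_a,C'_a)$. □

**A.2. Proofs of Theorems 3 and 5.** The candidates at level $i$ depend only on the seed at lower levels. We apply Lemma A.3 conditionally on that part of the seed and on $\tau_i$. Since $h=O(\sqrt{\log m/\log\log m})$, both $B$ and any quantity of the form $(C\log^2m)^h$ are at most $D(m)$.

A.2.1. *The cost of a shift.* By (6), Lemma A.1 and induction, $\tau_i\le4(2^d\Gamma)^i\ell_i^d$.

For $i\ge1$ and a coordinate vector $e$, pair $C_i(x,t,a)$ with $C_i(x,t+e,a+e)$, reducing $a+e$ modulo $\ell_i$. A reduction occurs for a fraction $1/\ell_i$ of the pairs, and for these we use the preceding bound. In every other pair the two candidates have the same sublayouts, so their expected distance is at most $2\ell_i^{d-1}\log_2(2\ell_i)$. Lemma A.3 gives

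$$E\tau_i(P_i(x,t),P_i(x,t+e))\le\lambda\ell_i^{d-1},\qquad \lambda=8\log_2(2\ell_h)+16(2^d\Gamma)^h\le D(m).\tag{9}$$

This holds for every array and every $t$. It also holds for $i=0$, since $\tau_0\le4$.

A.2.2. *The cost of a deformation.* Fix $x$, $y$ and a finitely supported $u$, and define

$$F_i(t,z)=E\tau_i(P_i(x,t),P_i(y,t+z)),\qquad S_i=\ell_i^{-d}\sum_{t\in\mathbb Z^d}F_i(t,u(t)).$$

By (9) and the triangle inequality,

$$F_i(t,z)\le F_i(t,z')+\lambda\ell_i^{d-1}|z-z'|_1.\tag{10}$$

Now pair the candidates with equal offsets, and bound the maximum over $j$ in (6) by a sum. With $\Lambda=4\Gamma Ew_{ij}=O(\log^2m)$, Lemma A.3 gives

$$F_i(t,z)\le\frac{\Lambda}{|A_i|}\sum_{a\in A_i}\sum_{j\in J}F_{i-1}(t+v_{aj},z),\qquad v_{aj}=-a+\ell_{i-1}j.$$

Take $z=u(t)$, and use (10) to replace $u(t)$ by $u(t+v_{aj})$ on the right. Moving along one coordinate at a time shows that

$$\sum_t|u(t)-u(t+v_{aj})|_1\le|v_{aj}|_\infty\mathrm{TV}(u)\le2\ell_i\mathrm{TV}(u).$$

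Since $|J|\ell_i^{-d}=2^d\ell_{i-1}^{-d}$, summing over $t$ yields

$$S_i\le2^d\Lambda\{S_{i-1}+2B\lambda\,\mathrm{TV}(u)\}.$$

Lemma A.1 gives $S_0\le C\log m\sum_t|x(t)-y(t+u(t))|$. Hence

$$S_h\le(2^d\Lambda)^h\{S_0+2hB\lambda\,\mathrm{TV}(u)\}\le D(m)\,\mathcal E(x,y;u).$$

Because $u$ has finite support, $|u(t)|_1$ is at most the variation of $u$ along the line through $t$ in the first coordinate direction. The sum of $|u(t)|_1$ over the possible values of $t_*$ is therefore at most $\ell_h\mathrm{TV}(u)/2$. By (10), the average of $F_h(t,0)$ over these values is at most $2^d\{S_h+\lambda\mathrm{TV}(u)/2\}$. Taking the infimum over $u$, we obtain

$$E\tau_h(P_h(x,t_*),P_h(y,t_*))\le D(m)\,\mathcal E(x,y).\tag{11}$$

A.2.3. *From maxima to sums.* Define $c_0=\tau_0$ and

$$c_i(P,P')=\ell_i^{d-1}|a-a'|_\infty+\sum_jc_{i-1}(P_j,P'_j).$$

Always $c_h\le(h+4)M$. Whatever the value of $t_*$, every grid origin $\theta=t-a$ used in the construction lies in $(-3\ell_h,4\ell_h)^d$. For each level $i$ and each pair $\theta,\theta'$ in this cube, apply Lemma A.2, conditionally on the lower levels, to

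$$b_j=\tau_{i-1}\big(P_{i-1}(x,\theta+\ell_{i-1}j),P_{i-1}(y,\theta'+\ell_{i-1}j)\big).$$

Outside an event of probability at most $h(7\ell_h)^{2d}e^{-(\Gamma-1)/2}$, we have $\sum_jb_j\le\Gamma\max_jw_{ij}b_j$ in all these cases. Induction then gives $c_i\le\tau_i+2^{i-1}\tau_i\le2^i\tau_i$ at all corresponding nodes of the two selected layouts. By (5) the exceptional event contributes at most one to $Ec_h$. So (11) implies

$$Ec_h(P_h(x,t_*),P_h(y,t_*))\le D(m)\,\mathcal E(x,y)+1.\tag{12}$$

A.2.4. *From layouts to alignments.* For layouts $P,P'$ of level $i$, let $u_{PP'}(s)=V_{P'}(\pi_P(s))-s$ on $A_i$, and let it be zero elsewhere. In the notation of (4), $u_{PP'}(s)=a-a'+u_{P_jP'_j}(s')$. Consequently

$$u_{PP'}=\sum_\nu(a_\nu-a'_\nu)\mathbf 1_{R_\nu},$$

where $\nu$ runs over the internal nodes of the tree and $R_\nu$ is the set of $s$ whose slot $\pi_P(s)$ lies below $\nu$. If $\nu$ has level $i'$, then $R_\nu$ is a box, possibly empty, with sides at most $\ell_{i'}$. Its indicator has variation at most $2d\ell_{i'}^{d-1}$. Thus

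$$\mathrm{TV}(u_{PP'})\le2d^2c_i(P,P').\tag{13}$$

The same bound holds after $u_{PP'}$ is multiplied by the indicator of any box.

Write $c_h$ for the random variable in (12). Then $\mathrm{TV}(u_{xy})\le2d^2c_h$. The leaf in slot $\alpha$ of $P_h(x,t_*)$ is $x(V_x(\alpha))$, so Lemma A.1 with $\delta=1/M$ gives

$$\sum_\alpha|x(V_x(\alpha))-y(V_y(\alpha))|\le\sqrt p\,(c_h+1).\tag{14}$$

The terms with $\alpha\in\pi_x(\Omega)$ make up the mismatch in $\mathcal E(x,y;u_{xy})$. Together with (12), this proves Theorem 5.

For Theorem 3 we must also count the slots used by only one layout. Let $n_i(P,P')$ be the number of slots in the range of $\pi_P$ but not in that of $\pi_{P'}$. By (4), $(j,\alpha)$ is in the range of $\pi_{P'}$ exactly when $\alpha$ is in the range of $\pi_{P'_j}$ and $V_{P'}(j,\alpha)\in A_i$. Hence

$$n_i(P,P')\le\sum_jn_{i-1}(P_j,P'_j)+\#\{s\in A_i:s+u_{PP'}(s)\notin A_i\}.$$

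Consider a line parallel to a coordinate axis, and let $b$ be the largest absolute value of that coordinate of $u_{PP'}$ on the line. At most $2b$ points of the line leave $A_i$ through that coordinate, while the variation along the line is at least $2b$. The last count is therefore at most $\mathrm{TV}(u_{PP'})$. By (13) and induction, $n_i\le2d^2ic_i$.

At the top level, a slot in both ranges contributes its term in (14) to $\sum_\alpha|\tilde x(\alpha)-\tilde y(\alpha)|$. A slot in exactly one range contributes at most one, and any other slot contributes zero. The sum is thus at most $\sqrt p(c_h+1)+4d^2hc_h$, and (12) gives the inequality in Theorem 3.

A.2.5. *Running time for $d=1$.* The table can be generated on demand. It stores the clocks and gives each pattern and ball a label. At each level there are $O(\ell_h)$ relevant positions and $O(\log m)$ relevant radii.

Suppose that the labels of the balls containing each $P_{i-1}(x,t)$ are known. The pattern of $C_i(x,t,a)$ at a given radius depends only on $\theta=t-a$ and is specified by $2B$ of these labels. All patterns are therefore found in $O(\ell_hB\log m)$ operations.

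Run step 2 for all $t$ together, one radius at a time. For a given $t$, the next move compares at most two intervals of origins $\theta$. In each it needs the smallest ratio of clock to count among the patterns that refine the current pattern. These intervals correspond to cells of a dyadic grid intersected with $A_i$, so at a fixed radius they have at most three different lengths.

For each length and each of the two corners, slide an interval along the line. For every pattern at the previous radius, keep a heap of its refinements present in the interval, ordered by clock divided by count. Each move of the interval changes at most two counts, and each query reads the top of one heap. This costs $O(\ell_h\log m)$ per radius.

The total is $O(h\ell_h(B+\log m)\log m)\le mD(m)$. Each value $\pi_x(s)$ is then read from (4) in $h$ steps. □

**A.3. Proofs of Theorem 1 and Corollary 1.** Let $x$ and $y$ be the arrays (7) of $f$ and $g$, and put $X(s)=x(\lfloor ms\rfloor)$ and $Y(s)=y(\lfloor ms\rfloor)$. Averaging within cells gives

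$$\int|T_g-Y|\le2\omega_m(g),\qquad\int|Y(s+1/m)-Y(s)|\,ds\le\omega_m(g),\tag{15}$$

and similarly for $f$. We first show that

$$\mathcal E(x,y)\le10m\{\operatorname{dist}(f,g)+\omega_m(f)+\omega_m(g)\}.\tag{16}$$

Fix a warping function $W$. Put $b=\|f-g\circ W\|$ and $\gamma=s_g\circ W\circ s_f^{-1}$, and extend $\gamma$ from $[0,\|f\|]$ to $[0,1]$ with slope one. Then $b=\int_0^1|T_f-(T_g\circ\gamma)\gamma'|$. Almost everywhere, $T_f$ and $T_g\circ\gamma$ are unit vectors before $\|f\|$ and are zero after it. It follows that

$$\int_0^1|\gamma'-1|\le b,\qquad\int_0^1|T_f-T_g\circ\gamma|\le2b.$$

Let $v(s)=m\gamma(s/m)-s$, and let $U,U'$ be independent and uniform on $[0,1)$. Define $u(j)=\lfloor v(j+U)+U'\rfloor$ for $0\le j<m$, and $u(j)=0$ otherwise. We have $v(0)=0$, and $v$ has variation at most $mb$ on $[0,m]$. Since $E|\lfloor z+U'\rfloor-\lfloor z'+U'\rfloor|=|z-z'|$, we obtain $E\,\mathrm{TV}(u)\le2mb$.

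With $s=(j+U)/m$, the integers $j+u(j)$ and $\lfloor m\gamma(s)\rfloor$ differ by at most one. Hence

$$|x(j)-y(j+u(j))|\le|X(s)-T_f(s)|+|T_f(s)-T_g(\gamma(s))|+G(\gamma(s)),$$

where

$$G(z)=|T_g(z)-Y(z)|+|Y(z+1/m)-Y(z)|+|Y(z-1/m)-Y(z)|.$$

Now $G\le6$, and $\int G\le4\omega_m(g)$ by (15). Thus

$$\int_0^1G\circ\gamma\le\int_0^1(G\circ\gamma)\gamma'+6b\le4\omega_m(g)+6b.$$

Summing over $j$ gives $E\,\mathcal E(x,y;u)\le m\{10b+2\omega_m(f)+4\omega_m(g)\}$, which proves (16).

Next let $\Phi_y$ equal $(M/m)\tilde y(\alpha)$ on $[\alpha/M,(\alpha+1)/M)$. By (2) and (8), $Z_g$ is the arc length parameterization of $g$ composed with $H_g^{-1}$. The integral of $|Z_g'-\Phi_y|$ over the images of the cores equals that of $|T_g-Y|$ over the cores. Off these images, $|Z'_g|$ and $|\Phi_y|$ each integrate to at most $2\eta+1/m=2/m$. Therefore $\int|Z'_g-\Phi_y|\le2\omega_m(g)+4/m$, and likewise for $f$. We conclude that

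$$\|Z_f-Z_g\|\le\frac1m\sum_\alpha|\tilde x(\alpha)-\tilde y(\alpha)|+2\omega_m(f)+2\omega_m(g)+\frac8m.$$

Theorem 3 and (16) now prove Theorem 1.

If $g\in\mathcal C_k$, then $T_g$ has total variation at most $2k$ on $\mathbb R$, so $\omega_m(g)\le2k/m$. Also $D(m)\le C_1\sqrt m$ for some constant $C_1\ge1$. With $m=\lceil(5C_1k/\epsilon)^2\rceil$, the additive terms in Theorem 1 total at most $\epsilon$. After increasing $C$, the factor is at most $D(k/\epsilon)$. This proves Corollary 1. □

**A.4. Proof of Theorem 2.**

A.4.1. *Proof of* (a). Let $k\ge17$, $q=\lfloor(k-1)/2\rfloor$ and $K=8q$. Write $\langle v\rangle$ for the distance from $v$ to the nearest integer. Let $\mathcal G$ consist of the curves

$$g_\theta(t)=\langle qt+\theta\rangle/q,\qquad\theta=0,1/K,\dots,1.$$

They belong to $\mathcal C_k$, and $g_1=g_0$. Consecutive curves are translates by $1/(qK)$, so their distance is at most $2/(qK)$.

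Suppose that nonrandom warps satisfy (3) with $D\le q/32$. The function $\varphi_\theta=qW_{g_\theta}^{-1}+\theta$ increases from $\theta$ to $q+\theta$, and $\varphi_1=\varphi_0+1$. For consecutive functions $\varphi,\tilde\varphi$ in this list, put $\psi=\langle\tilde\varphi\rangle-\langle\varphi\rangle$. Then

$$\|\psi\|\le\frac{2D}K+\frac q{64k}\le\frac1{64},\qquad\sup|\psi|\le\frac1K+\frac1{64}\le\frac1{32}.\tag{17}$$

We claim that $|\varphi-\tilde\varphi|<1/8$ everywhere. Otherwise let $t_0$ be the first time at which equality holds. Exchanging the two functions if necessary, suppose that $\tilde\varphi(t_0)=v$ and $\varphi(t_0)=v+1/8$. Since $|\psi(t_0)|\le1/32$, the interval $(v,v+1/8)$ contains a multiple $c$ of $1/2$ with $c-v\ge3/64$. As $\varphi(0)\le v+1/64$, there is a time $t_1<t_0$ with $\varphi(t_1)=c$. Then $c-1/8<\tilde\varphi(t_1)\le v$, so $|\psi(t_1)|\ge3/64$. This contradicts (17).

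For $j=1,\dots,q-1$, define $z_j$ by $\varphi_0(z_j)=j$, and let $\chi_j$ be the projection of $\mathbb R$ onto $[j+1/8,j+3/8]$. As $\theta$ goes from $0$ to $1$, $\chi_j(\varphi_\theta(z_j))$ has a net increase of $1/4$. By the claim, it changes in a given step only if $\varphi(z_j)$ and $\tilde\varphi(z_j)$ both lie in $[j,j+1/2]$. The change is then at most $|\psi(z_j)|$.

On the interval $\varphi^{-1}[j,j+1/2]$, the function $\psi$ is nonnegative at the left end and nonpositive at the right end, so it has a zero. The change is therefore at most the variation of $\psi$ on this interval. These intervals are disjoint for different $j$, so the sum of $\|\psi\|$ over the $K$ steps is at least $(q-1)/4$. By (17) it is at most $q/8$, a contradiction. Hence $D>q/32\ge k/100$. □

A.4.2. *Proof of* (b). Let $\operatorname{ed}(x,y)$ be the least number of insertions, deletions and substitutions that turn the word $x$ into $y$. We use the following theorem [OpenAI (2026a, 2026b)].

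*There is a constant $c>0$ such that, for all sufficiently large $k$, some set of binary words of a common length $k'\le k$ has the following property. Every embedding of this set, with the metric $\operatorname{ed}$, into $\ell_1$ has distortion at least $\exp\{c\sqrt{\log k\log\log k}\}$.*

Write the letters as $\pm1$. For a word $x$ in this set, let $g_x\in\mathcal C_k$ start at zero and have slope $x_j$ on the $j$th of $k'$ equal cells. If the longest common subsequence of $x$ and $y$ has length $l$, we claim that

$$\operatorname{dist}(g_x,g_y)=2(k'-l)/k'.\tag{18}$$

For the upper bound, translate all but arbitrarily short end pieces of each matched cell onto its partner, and interpolate linearly.

For the lower bound, fix $W$ and put

$$\phi(t)=k'\int_0^t\min(1,W')\,\mathbf 1\{g_x'=g_y'\circ W\}.$$

Then $\|g_x-g_y\circ W\|=2-2\phi(1)/k'$. Let $U$ be uniform on $(0,1)$, and consider the times at which $\phi$ equals $U,U+1,\dots$. Almost surely, each such time and its image under $W$ are interior to cells carrying the same letter. Consecutive times differ by at least $1/k'$, and so do their images. They therefore define a common subsequence, whose expected length is $\phi(1)$. Thus $\phi(1)\le l$, which proves (18).

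Since $k'-l\le\operatorname{ed}(x,y)\le2(k'-l)$, the metrics $k'\operatorname{dist}$ and $\operatorname{ed}$ agree within a factor of two. Distinct words have $\operatorname{dist}\ge2/k$, so (3) gives

$$\operatorname{dist}(g_x,g_y)\le E\int|Z'_{g_x}-Z'_{g_y}|\le(D+1)\operatorname{dist}(g_x,g_y).$$

The middle expression is an $L^1$ distance, and finite subsets of $L^1$ embed isometrically in $\ell_1$. Hence $2(D+1)\ge\exp\{c\sqrt{\log k\log\log k}\}$. Decreasing $c$ completes the proof. □

**A.5. Proof of Theorem 4.** For (a) we may assume that $n$ is large, since the loss never exceeds $2L$. The local polynomial estimator of $f_i'$ with degree $l=\lceil\beta\rceil-1$ and bandwidth $b=n^{-1/(2\beta+1)}$ has bias $O(b^{\beta-1})$ and standard deviation $O((nb^3)^{-1/2})$, uniformly on $[0,1]$ and over $\mathcal H$ [see Fan and Gijbels (1996) and Tsybakov (2009), Section 1.6]. Both are $O(r_n)$.

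Evaluate this estimator at $j/n$, truncate the value to $[-L,L]$ and replace a zero by $L/n$. Let $\hat f_i$ be a polygon with this slope on $((j-1)/n,j/n)$. Then $\hat f_i/L\in\mathcal C_n$ and

$$E\|\hat f_i-f_i\|\le C\{r_n+n^{-\min(1,\beta-1)}\}\le Cr_n.$$

Let $\hat W_i=W_{\hat f_i/L}$, using Corollary 1 with $k=n$ and $\epsilon=1/n$. Put $\Delta=\|\hat f_i-f_i\|+\|\hat f_{i'}-f_{i'}\|$. Since $\|\cdot\|$ is invariant under warping, the loss is at most $\Delta+L\|Z_{\hat f_i/L}-Z_{\hat f_{i'}/L}\|$, and $\operatorname{dist}(\hat f_i,\hat f_{i'})\le\operatorname{dist}(f_i,f_{i'})+\Delta$. Apply Corollary 1 conditionally on the data and take expectations.

For (b), put $K=\lceil n^{1/(2\beta+1)}\rceil$ and $\gamma=c_0K^{1-\beta}$. Choose a nonzero smooth function $\phi$ supported in $(0,1)$ with $\int\phi=0$ and $|\phi|\le1/2$. For $v\in\{0,1\}^K$, define a warping function by $W_v(0)=0$ and

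$$W_v'(t)=1+\sum_{j=0}^{K-1}v_j\phi(Kt-j).$$

Take $f_2=\gamma W_v$, and $f_i(t)=\gamma t$ for $i\ne2$. These functions lie in $\mathcal H$ when $c_0$ is small.

By invariance the loss equals $R(\gamma\hat W,f_2)$, where $\hat W=\hat W_1^{-1}\circ\hat W_2$. This is the squared $L^2$ error of an estimator of $(f_2')^{1/2}$. Changing one coordinate of $v$ changes $(f_2')^{1/2}$ on one cell only, by a squared $L^2$ distance of $c_1\gamma/K$ with $c_1>0$. It changes $f_2$ by at most $\gamma/K$, at no more than $2n/K$ design points. The Kullback–Leibler divergence between the two distributions of the data is therefore at most $c_0^2/\sigma^2$. Assouad's lemma [Tsybakov (2009), Theorem 2.12] gives a maximum risk of at least a constant times $\gamma$, which is of order $r_n$. □

## REFERENCES

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. In *Proc. 52nd IEEE Symposium on Foundations of Computer Science* 363–372.

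Andoni, A. and Onak, K. (2012). Approximating edit distance in near-linear time. *SIAM J. Comput.* **41** 1635–1648.

Broder, A. Z. (1997). On the resemblance and containment of documents. In *Proc. Compression and Complexity of Sequences* 21–29.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: Identifiability, rank, and tuning. *Bernoulli* **27** 1103–1130.

Chakraborty, D., Goldenberg, E. and Koucký, M. (2016). Streaming algorithms for embedding and computing edit distance in the low distance regime. In *Proc. 48th ACM Symposium on Theory of Computing* 712–725.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. In *Proc. 34th ACM Symposium on Theory of Computing* 380–388.

Fakcharoenphol, J., Rao, S. and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* **69** 485–497.

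Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Hoehn, L. C., Oversteegen, L. G. and Tymchatyn, E. D. (2013). A canonical parameterization of paths in $\mathbb R^n$. arXiv:1301.6070.

James, G. M. (2007). Curve alignment by moments. *Ann. Appl. Statist.* **1** 480–501.

Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* **49** 616–639.

Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* **20** 1266–1305.

Koucký, M. and Saks, M. (2024). Almost linear size edit distance sketch. arXiv:2406.11225.

Krauthgamer, R. and Rabani, Y. (2009). Improved lower bounds for embeddings into $L_1$. *SIAM J. Comput.* **38** 2487–2498.

Li, C. T. and Anantharam, V. (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

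Liu, X. and Müller, H.-G. (2004). Functional convex averaging and synchronization for time-warped random curves. *J. Amer. Statist. Assoc.* **99** 687–699.

Morse, M. (1936). A special parameterization of curves. *Bull. Amer. Math. Soc.* **42** 915–922.

OpenAI (2026a). Edit distance in $\ell_1$: Matching bounds up to constants in the exponent. Preprint, github.com/openai/math.

OpenAI (2026b). Tree constructions for the $\ell_1$ distortion of binary edit distance. Preprint, github.com/openai/math.

Ostrovsky, R. and Rabani, Y. (2007). Low distortion embeddings for edit distance. *J. ACM* **54** Article 23.

Ramsay, J. O. and Li, X. (1998). Curve registration. *J. Roy. Statist. Soc. Ser. B* **60** 351–363.

Srivastava, A., Wu, W., Kurtek, S., Klassen, E. and Marron, J. S. (2011). Registration of functional data using Fisher–Rao metric. arXiv:1103.3817.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

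Zach, C., Pock, T. and Bischof, H. (2007). A duality based approach for realtime TV-$L^1$ optical flow. In *Pattern Recognition (Proc. DAGM)* 214–223. Springer, Berlin.
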